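# How Fast Can Negative Labels Be Recovered? One, Two, or a Continuum of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary label learning (CLL), an instance is annotated only with classes it does not belong to. Negative label enhancement enlarges these annotations, at the risk of excluding the true label. We ask how fast the best attainable exclusion error decays with the sample size $N$. Suppose that annotations contain up to $s$ uniformly chosen labels, that enhancement leaves $\ell$ candidates per instance, and that the true labeling lies in a known hypothesis class. The answer is governed by $\ell-s$. Up to logarithmic factors, if $\ell\le s$, every learnable class admits the rate $1/N$. If $\ell=s+1$, a second rate $1/\sqrt N$ appears, a combinatorial dimension decides between the two, and nothing lies in between. If $\ell\ge s+2$, there is a continuum of minimax rates. Every exponent in $[1/2,1]$ occurs for suitable numbers of classes and candidates, even with one complementary label per instance. With ordinary labels, by contrast, every learnable class admits the rate $1/N$.

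## 1 Introduction

Complementary label learning (Ishida et al., 2017; Feng et al., 2020) trains a classifier from labels known to be wrong. Li, Li and Jia (2025) proposed to view it as negative label recovery. Their method PLNL combines *positive label guessing* (PLG), which leaves one candidate for an instance, with *negative label enhancement* (NLE), which leaves several. Their generalization bound depends on the average size of the enhanced negative sets and on the fraction $\epsilon$ of these sets that contain the true label. They bound $\epsilon$ for their own procedures under assumptions on the data and the learned representation.

Here we ask how small $\epsilon$ can be for *any* procedure, and in particular whether leaving several candidates obeys the same law as leaving one.

Earlier theory falls into two groups. The first predicts a single label from weak supervision. It includes estimation error bounds for CLL (Ishida et al., 2017; Feng et al., 2020) and the near-$1/N$ realizable rate for candidate label sets (Liu and Dietterich, 2014). The second predicts a list from ordinary labels. Charikar and Pabbaraju (2023) characterized list learnability. Pabbaraju (2026), building on Hanneke et al. (2026), obtained the optimal realizable sample complexity, which is linear in $1/\epsilon$. Both groups suggest a $1/N$ rate for negative label recovery.

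That prediction is correct for all learnable classes precisely when the candidate list fits inside one annotation. An annotation containing the whole list proves the list wrong, whereas no single annotation can refute a longer list. Our contributions are the following.

- *A complete classification of exponents for $\ell\le s+1$.* Learnable classes have exponent $1$ when $\ell\le s$. When $\ell=s+1$, the exponent is $1$ or $1/2$ according to a *sunflower dimension*.
- *A continuum for $\ell\ge s+2$.* We realize every exponent in $[\frac12+\frac1{2(\ell-s)},1]$, and also $\frac23,\frac35,\frac47,\dots$
- *A limitation of counting labels.* With neighbors chosen from the features alone, the $k$-NN frequency rule of NLE can have error of order $N^{-1/2}$ where nearly $1/N$ is attainable.

Intermediate exponents are familiar under noise conditions (Tsybakov, 2004) and in partial monitoring with infinitely many outcomes (Lattimore, 2022). Here the labels are deterministic, the instance distribution is unrestricted, and the annotation mechanism is fixed and finite. Only the hypothesis class varies.

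Several tools come from earlier work. Our covering lemma adapts the disambiguation argument of Alon et al. (2021). Simultaneous shattering is the idea behind the mutual VC dimension of Hu and Peale (2023). Testing counts on many subsets follows multicalibration (Hébert-Johnson et al., 2018). The lower bounds use the second moment method of combinatorial testing (Addario-Berry et al., 2010).

## 2 Preliminaries

**Complementary Label Learning.** Let $\mathcal X$ be countable, let $[K]=\{1,\dots,K\}$, and let $\mathcal H\subseteq[K]^{\mathcal X}$ be a known nonempty class. Instances $x_1,\dots,x_N$ are i.i.d. from an unknown distribution $P$, and $y_i=h(x_i)$ for an unknown $h\in\mathcal H$.

Independently for each $i$, a size is drawn from a known law on $\{0,\dots,s\}$ that gives positive probability to $s\ge1$. The annotation $\bar Y_i$ is a uniform subset of $[K]\setminus\{y_i\}$ of that size. Thus there is a known $p>0$ such that, for every $s$-set $G$,
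$$\mathbb P(\bar Y_i=G\mid x_i,y_i)=p\,\mathbb I(y_i\notin G).\tag{1}$$

**Negative Label Recovery.** Fix $1\le\ell\le K-s-1$, so that every instance must receive at least one new negative label. An *enhancer* sees $(x_i,\bar Y_i)_{i\le N}$ and returns sets $\widehat Y_i\supseteq\bar Y_i$ of size $K-\ell$. It may be randomized. The minimax error is
$$\epsilon_N^*(\mathcal H)=\inf_{\text{enhancers}}\ \sup_{P,\,h\in\mathcal H}\ \mathbb E\,\frac1N\sum_{i=1}^N\mathbb I(y_i\in\widehat Y_i).\tag{2}$$
PLG is the case $\ell=1$. Equivalently, an enhancer returns a *list* of at most $\ell$ candidates per instance, and errs when the list misses $y_i$. Indeed, deleting $\bar Y_i$ from a list and padding it outside $\bar Y_i$ never creates an error.

We say that $\mathcal H$ has *exponent* $\alpha$ if
$$\epsilon_N^*(\mathcal H)+1/N=N^{-\alpha+o(1)}.$$
Rates faster than $1/N$ therefore count as exponent $1$. Constants in asymptotic notation may depend on $K,s,\ell$ and the size law, and in Theorem 4 on the exponent.

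**Dimensions.** For $A\subseteq[K]$, a set $S\subseteq\mathcal X$ is *$A$-shattered* if every map $S\to A$ extends to a member of $\mathcal H$.

The *list dimension* $d$ is the supremum of the sizes of sets that are $A$-shattered for some $A$ with $|A|=\ell+1$. It agrees with the $\ell$-Natarajan dimension up to a factor $\binom K{\ell+1}$.

For $\ell>s$, the *sunflower dimension* $D$ is the supremum of $|S|$ over all $S$ with the following property. There are label sets $F\subset T$ with $|F|=s$ and $|T|=\ell+1$ such that
$$S\text{ is }(F\cup\{b\})\text{-shattered for every }b\in T\setminus F.\tag{3}$$
Clearly $d\le D$.

## 3 Proposed Method

Our enhancer counts whole annotations rather than individual labels. Throughout this section, fix $x_1,\dots,x_N$ and regard $\mathcal H$ as a subset of $[K]^N$. This increases neither dimension. The two lemmas are proved in Appendix A.

### 3.1 Covering Labelings by Lists

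**Lemma 1.** *Let $A_1,\dots,A_r$ be label sets of size at least two, and put $W=\sum_j|A_j|$. Suppose that no set of more than $d_0$ indices is $A_j$-shattered for all $j$ simultaneously. Then there is a family $\Pi$ of maps $\pi:[N]\to\{(j,c):c\in A_j\}$ with*
$$\ln|\Pi|\le Wd_0\ln^2(N+1)$$
*such that, for all $h_1,\dots,h_r\in\mathcal H$, some $\pi\in\Pi$ satisfies $h_j(i)\ne c$ whenever $\pi(i)=(j,c)$.*

Suppose $d<\infty$, and apply the lemma with $r=1$ to every $(\ell+1)$-set of labels. For a given $h$, the resulting maps exclude one label from each such set at every index. At most $\ell$ labels survive, and $h(i)$ is among them. Padding to size $\ell$ gives a family $\mathcal L$ of list functions with $\ln|\mathcal L|=O(d\ln^2N)$. Every $h\in\mathcal H$ is *covered* by some $L\in\mathcal L$, meaning that $h(i)\in L(i)$ for all $i$.

### 3.2 Selecting Plausible Labelings

Let $\mathcal U$ be a family of at most $u$ subsets of $[N]$, called *tests*, chosen without looking at the annotations. For a test $U$, an $s$-set $G$, a label $b$ and a labeling $g$, define
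$$m_g(U,G)=|\{i\in U:g(i)\notin G\}|,\qquad n_g(U,b)=|\{i\in U:g(i)=b\}|,$$
$$\widehat m(U,G)=p^{-1}|\{i\in U:\bar Y_i=G\}|,\qquad\lambda^2=\frac4p\ln(2^{K+1}Nu).$$
Call $g\in\mathcal H$ *plausible* if $|\sqrt{m_g(U,G)}-\sqrt{\widehat m(U,G)}|\le\lambda/2$ for all $U$ and $G$.

**Lemma 2.** *The true labeling is plausible with probability at least $1-1/N$. Any two plausible labelings $g,h$ satisfy, for all $U,G,b$,*
$$\left|\sqrt{m_g(U,G)}-\sqrt{m_h(U,G)}\right|\le\lambda,\tag{4}$$
$$|n_g(U,b)-n_h(U,b)|\le4\lambda\sqrt{|U|}.\tag{5}$$

### 3.3 Negative Label Enhancement

For $L,L'\in\mathcal L$ and $\ell$-sets $A,A'$, include the test
$$R=\{i:L(i)=A,\ L'(i)=A'\}.\tag{6}$$
If $\ell=s+1$ and $D<\infty$, also apply Lemma 1, with $d_0=D$, to each pair $(A,A')$ with $|A\cap A'|=s$. Include all the resulting sets $R\cap\pi^{-1}(j,c)$ as tests. Take $u=|\mathcal U|$.

The enhancer selects any plausible labeling and returns a member of $\mathcal L$ that covers it. If nothing is plausible, it returns arbitrary lists.

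## 4 A Unified Construction for Intermediate Rates

Let $2\le r\le\ell-s$. Choose a *background* set $A$ of $\ell+1-r\ge s+1$ labels and further labels $b_1,\dots,b_r$. Put $T=A\cup\{b_1,\dots,b_r\}$.

Let $\mathcal Z$ be a countable set of *cells*, and let $\mathcal X=\mathcal Z\times\mathbb N$. Each *player* $j\in[r]$ has a family $\mathcal B_j$ of subsets of $\mathcal Z$ that includes $\varnothing$. The class $\mathcal H(\mathcal B_1,\dots,\mathcal B_r)$ consists of the labelings which, for some $j$ and some $B\in\mathcal B_j$, equal $b_j$ on $B\times\mathbb N$ and take arbitrary values in $A$ elsewhere. We use two choices.

**Hypergraph classes.** The cells are the edges of an $r$-partite $r$-uniform hypergraph. The family $\mathcal B_j$ consists of the sets of edges sharing a vertex in part $j$.

**Tree classes.** Here $r=2$, and the cells are the leaves of the infinitely branching tree of height $J$. Nodes of odd height belong to player 1, and nodes of even positive height belong to player 2. A set of leaves lies in $\mathcal B_j$ if, at each node of player $j$, it meets the subtree of at most one child.

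A list must omit some label of $T$. One ordinary label $b_j$ would reveal which omissions are safe. With complementary labels, the background hides a sparse set $B$, and the enhancer must decide cell by cell which player's label to omit. The geometry of the families determines the cost.

## 5 Theoretical Analysis

### 5.1 The Possible Exponents

**Theorem 1.** *Fix $K$, $s$, $\ell$ and the size law. Let $\Sigma$ be the set of exponents of hypothesis classes.*

*(a) If $\ell\le s$, every class has an exponent and $\Sigma=\{0,1\}$. The exponent is $1$ exactly when $d<\infty$.*

*(b) If $\ell=s+1$, every class has an exponent and $\Sigma=\{0,\frac12,1\}$. The exponent is $0$ if $d=\infty$, is $\frac12$ if $d<\infty=D$, and is $1$ if $D<\infty$.*

*(c) If $\ell\ge s+2$, then*
$$\{0,\tfrac12\}\cup\left\{\tfrac J{2J-1}:J=2,3,\dots\right\}\cup\left[\tfrac12+\tfrac1{2(\ell-s)},\,1\right]\ \subseteq\ \Sigma\ \subseteq\ \{0\}\cup[\tfrac12,1].$$

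*Consequently, for each fixed $s$, the union of these sets over $K$ and $\ell$ is exactly $\{0\}\cup[\frac12,1]$.*

***Remark.*** Appendix B derives Theorem 1 from the next three theorems. For a fixed class, longer lists are never harder. The exponents strictly between $0$ and $1$ therefore arise only for classes on which PLG cannot achieve vanishing minimax error, so that several candidates have to be kept.

### 5.2 Upper and Lower Error Bounds

**Theorem 2.** *Suppose $d<\infty$. The enhancer of Section 3 has expected error*

*(a) $O\big(\sqrt{(d+1)/N}\,\ln N\big)$ for every $\ell$;*

*(b) $O\big((d+1)\ln^2N/N\big)$ if $\ell\le s$;*

*(c) $O\big((D+1)\ln^2N/N\big)$ if $\ell=s+1$ and $D<\infty$.*

**Theorem 3.** *If $d=\infty$, then $\epsilon_N^*=\Omega(1)$. If $\ell>s$ and $D=\infty$, then $\epsilon_N^*=\Omega(N^{-1/2})$.*

***Remark.*** The proofs are in Appendices C and D. Consider the labelings of $\mathbb N$ that use at most two labels, with $K=5$ and $\ell=2$. One complementary label per instance gives exponent $1/2$, and two give exponent $1$. Up to logarithms, $N$ doubly annotated instances are worth $N^2$ singly annotated ones.

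### 5.3 Intermediate Error Rates

**Theorem 4.** *Let $\ell\ge s+2$. There is a class with*
$$\epsilon_N^*=\Omega(N^{-\alpha})\qquad\text{and}\qquad\epsilon_N^*=O(N^{-\alpha}\ln N)$$
*for (a) each $\alpha\in[\frac12+\frac1{2(\ell-s)},1)$, and (b) each $\alpha=J/(2J-1)$ with integer $J\ge2$.*

***Remark.*** Appendix E proves (a) with hypergraph classes and (b) with tree classes. The smallest case has five classes, one complementary label, and one label to be added. Confining $b_1$ to a row of a square grid and $b_2$ to a column gives the rate $N^{-3/4}$.

The rates in Theorems 2–4 also hold for predicting a list at a fresh instance. A list predictor gives an enhancer by leaving out each index in turn, which transfers the lower bounds. Conversely, erase each training annotation with probability $1/2$, insert the unannotated test point at a random position, and run the enhancer for this thinned size law. This conditions a random index on an event of probability $1/2$, so the test error is at most twice that enhancer's error.

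### 5.4 Error Bound of Label Frequencies

**Theorem 5.** *Let $2\le\ell\le s$, let all annotations have size $s$, and let $\mathcal H$ consist of the labelings of $\mathbb N$ that use at most two labels. Consider an enhancer that chooses, from the instances alone, $k\in[N-1]$ other indices as the neighbors of each $i$. Suppose that it adds to $\bar Y_i$, among others, a label outside $\bar Y_i$ that is most frequent in the neighbors' annotations. Its worst-case error is $\Omega(N^{-1/2})$, uniformly in $k$, whereas $\epsilon_N^*=O(\ln^2N/N)$.*

***Remark.*** The proof is in Appendix F. The theorem applies to frequency counting with a frozen feature extractor. It does not cover neighbors learned from the annotations, as in the full PLNL method.

## 6 Conclusion

The difference between list length and annotation size determines whether learnable classes have one, two, or a continuum of exponents for negative label recovery. The classification is complete for $\ell\le s+1$. For a fixed $\ell\ge s+2$, we do not determine which further exponents between $\frac12$ and $\frac12+\frac1{2(\ell-s)}$ occur. Our results are statistical: the enhancer is not claimed to be efficient, and its constants may be exponential in $K$.

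## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Process $i=1,\dots,N$ while maintaining subclasses $\mathcal H_j\ni h_j$, initially all equal to $\mathcal H$. Call a set *jointly shattered* if it is $A_j$-shattered by $\mathcal H_j$ for every $j$. An empty class shatters nothing. Let $\Phi_i$ count the jointly shattered subsets of $\{i,\dots,N\}$ before step $i$. Then $1\le\Phi_i\le(N+1)^{d_0}$.

At step $i$, let $\Phi'$ count the jointly shattered subsets of $\{i+1,\dots,N\}$. Let $\Phi^{j,c}$ count those that remain jointly shattered when $\mathcal H_j$ is replaced by $\{g\in\mathcal H_j:g(i)=c\}$. Let $\Phi''$ count those that remain so for each of the $W$ pairs $(j,c)$.

If $S$ is counted by $\Phi''$, then $S\cup\{i\}$ is jointly shattered. Hence $\Phi_i\ge\Phi'+\Phi''$, and
$$\sum_{j,c}\Phi^{j,c}\le(W-1)\Phi'+\Phi''\le(W-1)\Phi_i.$$
Take the first pair $(j,c)$ with $\Phi^{j,c}\le(1-1/W)\Phi_i$.

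- If $h_j(i)\ne c$, put $\pi(i)=(j,c)$ and keep the subclasses.
- If $h_j(i)=c$, *update* $\mathcal H_j$ to $\{g\in\mathcal H_j:g(i)=c\}$, and put $\pi(i)=(j,\min(A_j\setminus\{c\}))$.

The resulting $\pi$ has the required property. The count $\Phi_i$ never increases, and each update multiplies it by at most $1-1/W$. There are therefore at most $Wd_0\ln(N+1)$ updates. The set of update times determines $\pi$, which gives the bound on $|\Pi|$. ∎

**Proof of Lemma 2.** By (1), for the true labeling $h$, the variable $X=p\,\widehat m(U,G)$ is binomial with mean $\mu=p\,m_h(U,G)$. If $\mu=0$, then $X=0$. Otherwise Chernoff's inequality bounds the tail beyond $x\ge0$, on either side of $\mu$, by $\exp(-[x\ln(x/\mu)-x+\mu])$. The inequality $\ln z\le z-1$ at $z=\sqrt{\mu/x}$ shows that the bracket is at least $(\sqrt x-\sqrt\mu)^2$. Thus
$$\mathbb P(|\sqrt X-\sqrt\mu|>t)\le2e^{-t^2}.$$
Take $t=\lambda\sqrt p/2$ and a union bound over at most $2^Ku$ pairs $(U,G)$. This proves the first claim, and (4) is the triangle inequality.

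For (5), put $\delta_b=n_g(U,b)-n_h(U,b)$. By (4), every $s$-set $G$ satisfies
$$\Big|\sum_{b\in G}\delta_b\Big|=|m_g(U,G)-m_h(U,G)|\le2\lambda\sqrt{|U|}.$$
Comparing two $s$-sets that differ by exchanging $b$ and $c$ gives $|\delta_b-\delta_c|\le4\lambda\sqrt{|U|}$. Since $\sum_c\delta_c=0$, (5) follows. ∎

## B Proof of Theorem 1

Theorems 2 and 3 give the classifications in (a) and (b), and the right-hand inclusion in (c). A singleton class has exponent $1$, and $[K]^{\mathbb N}$ has exponent $0$. For $\ell>s$, the labelings of $\mathbb N$ that use at most $s+1$ labels form a class with $d\le s+1$ and $D=\infty$, so its exponent is $1/2$. Theorem 4 supplies the remaining exponents. Letting $\ell-s$ grow proves the last assertion. ∎

## C Proof of Theorem 2

We may assume that the true labeling $h$ is plausible, since the opposite event contributes at most $1/N$. Let $g$ be the selected labeling and $L'$ the returned list function. Let $L\in\mathcal L$ cover $h$.

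The sets $R$ in (6) partition $[N]$ into at most $4^K$ parts. Fix one with $A\ne A'$, since the others contain no errors. On $R$, the labeling $h$ takes values in $A$, the labeling $g$ takes values in $A'$, and an error occurs exactly when $h(i)\notin A'$.

**Part (a).** For $b\notin A'$ we have $n_g(R,b)=0$. By (5), $R$ contains at most $4K\lambda\sqrt N$ errors. Only the tests (6) are needed for this bound, and with those tests $\lambda^2=O((d+1)\ln^2N)$.

**Part (b).** Each $b\notin A'$ lies outside some $s$-set $G\supseteq A'$. Since $m_g(R,G)=0$, (4) gives $n_h(R,b)\le m_h(R,G)\le\lambda^2$. Hence $R$ contains at most $K\lambda^2$ errors.

**Part (c).** Now $\lambda^2=O((D+1)\ln^2N)$. Put $F=A\cap A'$.

*Case 1: $|F|<s$.* Let $E$ and $E'$ count the indices of $R$ at which $h$ and $g$, respectively, lie outside $F$. Then $E$ is the number of errors in $R$.

Delete from $A$ the label of $A\setminus F$ that $h$ uses least often on $R$, obtaining an $s$-set $G$. As $|A\setminus F|\ge2$, we have $m_h(R,G)\le E/2$. As $G\cap A'=F$, we have $m_g(R,G)=E'$. By (4) and the symmetric argument,
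$$\sqrt{E'}\le\sqrt{E/2}+\lambda,\qquad\sqrt E\le\sqrt{E'/2}+\lambda.$$
Therefore $E\le\lambda^2/(1-2^{-1/2})^2\le12\lambda^2$.

*Case 2: $|F|=s$.* Take the map $\pi$ that Lemma 1 provides for the label sets $(A,A')$ and the labelings $(h,g)$. It splits $R$ into at most $2\ell$ tests $U=R\cap\pi^{-1}(j,c)$.

If $j=2$, then on $U$ the labeling $g$ takes values in the $s$-set $G=A'\setminus\{c\}$. By (4), $m_h(U,G)\le\lambda^2$. Since $G\subseteq A'$, this bounds the errors in $U$.

If $j=1$, then on $U$ the labeling $h$ takes values in the $s$-set $G=A\setminus\{c\}$. By (4), $m_g(U,G)\le\lambda^2$. Since $g$ takes values in $A'$ and $G\cap A'\subseteq F$,
$$m_g(U,F)\le m_g(U,G)\le\lambda^2.$$
Apply (4) again, now to the $s$-set $F$, to obtain $m_h(U,F)\le4\lambda^2$. Since $F\subseteq A'$, this bounds the errors in $U$.

In both cases $R$ contains $O(\lambda^2)$ errors. ∎

## D Proof of Theorem 3

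In all lower bounds we may assume that annotations have size exactly $s$, because an enhancer can simulate the given size law by subsampling. Put $p_0=1/\binom{K-1}s$.

Let $V$ be a finite set. A *kernel* $\eta$ assigns a label distribution $\eta_z$ to each $z\in V$. An *observation* from $\eta$ is a pair $(z,\bar Y)$, where $z$ is uniform, $y\sim\eta_z$, and $\bar Y$ is a uniform $s$-set avoiding $y$.

A family of kernels is *realizable* if, for every $M$, there are disjoint $M$-sets $X_z\subseteq\mathcal X$, $z\in V$, with the following property. For each kernel $\eta$ in the family, every labeling that maps each $X_z$ into the support of $\eta_z$ extends to a member of $\mathcal H$.

**Lemma 3.** *Let $T$ be a set of $\ell+1$ labels. For each $b\in T$, let $\eta^b$ be a random kernel, with all values in one finite realizable family. Suppose $\mathbb E\,\eta_z^b(b)\ge\rho>0$ for all $b,z$. Let $P_{b,z}$ be the law of $N-1$ observations from a single kernel, drawn from the law of $\eta^b$ reweighted by $\eta_z^b(b)$. If some law $Q$ satisfies $\mathrm{TV}(P_{b,z},Q)\le1/(2K)$ for all $b,z$, then*
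$$\epsilon_N^*\ge\frac{p_0\rho}{2K}.$$

*Proof.* Draw $b$ uniformly from $T$, draw $\eta^b$, and label the points of each $X_z$ independently according to $\eta_z^b$. Let $P$ be uniform on $\bigcup_zX_z$. This defines a prior over valid problems.

Unless an instance repeats, which has probability at most $N^2/M$, the experiment coincides with one in which a label is drawn afresh for each sample point. In that experiment, the positions within the sets $X_z$ are independent of everything else and can be treated as the enhancer's randomness.

Fix an index $i$ and an $s$-set $G_0$ disjoint from $T$, which exists because $K\ge\ell+1+s$. Let $f_b(z,\omega)$ be the probability that list $i$ omits $b$, given that observation $i$ is $(z,G_0)$ and the others are $\omega$. Since $|T|>\ell$, we have $\sum_{b\in T}f_b\ge1$. The error probability at $i$ is at least
$$\frac{p_0\rho}{|T||V|}\sum_{z\in V}\sum_{b\in T}\mathbb E_{P_{b,z}}f_b(z,\omega)\ \ge\ \frac{p_0\rho}{|T|}\Big(1-\frac{|T|}{2K}\Big)\ \ge\ \frac{p_0\rho}{2K}.$$
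Average over $i$ and let $M\to\infty$. ∎

**Proof of Theorem 3.** Let $V$ be a single point. If $d=\infty$, then some fixed $(\ell+1)$-set $T$ admits arbitrarily large $T$-shattered sets. Take every $\eta^b$ uniform on $T$, and apply Lemma 3 with $\rho=1/(\ell+1)$.

If $D=\infty$, then some fixed pair $F\subset T$ satisfies (3) for arbitrarily large sets. For $0<\kappa\le1/(2K)$, define
$$\eta^b=(1-\kappa)\,\mathrm{Unif}(F)+\kappa\,\delta_b\qquad(b\in T\setminus F).$$
Fix $b_0\in T\setminus F$ and put $\eta^a=\eta^{b_0}$ for $a\in F$. These kernels form a realizable family, and we may take $\rho=\kappa$.

Under $\eta^b$, the annotation equals $G$ with probability $Q_b(G)=p_0(1-\eta^b(G))$. For $G=F$, this is $p_0\kappa$ regardless of $b$. Every other $s$-set $G$ misses a label of $F$, so
$$Q_{b_0}(G)\ge\frac{p_0}{2s},\qquad|Q_b(G)-Q_{b_0}(G)|\le p_0\kappa.$$
Consequently,
$$\chi^2(Q_b\|Q_{b_0})\le\binom Ks2sp_0\kappa^2=\frac{2sK\kappa^2}{K-s}\le K^2\kappa^2.$$
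For $N-1$ observations the divergence is at most $e^{NK^2\kappa^2}-1$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, Lemma 3 applies with $\kappa=c/\sqrt N$ for a small constant $c>0$. ∎

## E Proof of Theorem 4

### E.1 Two Principles for the Classes of Section 4

**Lemma 4 (lower bound).** *Let $\theta>0$, and let $V\subseteq\mathcal Z$ be finite with $|V|\ge KN/\theta$. Suppose that each player $j$ has a random set $B\in\mathcal B_j$ contained in $V$ such that, for an independent copy $B'$ and every $z\in V$,*
$$\mathbb P(z\in B)\ge\rho>0,\qquad\mathbb E\big[e^{\theta|B\cap B'|}\ \big|\ z\in B\cap B'\big]\le1+K^{-2}.\tag{7}$$
*Then $\epsilon_N^*\ge p_0\rho/(2K^2)$.*

*Proof.* For $a\in A$, let $\eta^a$ be uniform on $A$ in every cell, and let $Q$ be the law of $N-1$ observations from it. Let $\eta^{b_j}$ equal $\delta_{b_j}$ on the random set of player $j$, and be uniform on $A$ elsewhere. These kernels form a realizable family, with $X_z=\{z\}\times[M]$, and $\mathbb E\,\eta^b_z(b)\ge\rho/K$.

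Since $|A|>s$, a uniform label from $A$ produces each $s$-set with probability at least $p_0/|A|$. The label $b_j$ produces it with probability at most $p_0$. The $\chi^2$-divergence $\chi_0$ of the second annotation law from the first is thus at most $K$.

For fixed $B$ and $B'$, the product of the two single-observation likelihood ratios has mean $1+\chi_0|B\cap B'|/|V|$ under the background. Hence
$$1+\chi^2(P_{b_j,z}\|Q)=\mathbb E\left[\Big(1+\frac{\chi_0|B\cap B'|}{|V|}\Big)^{N-1}\,\middle|\,z\in B\cap B'\right]\le1+K^{-2}.$$
Lemma 3 now applies. ∎

For the upper bounds, fix a bound $u=O(N)$ on the number of tests. This fixes $\lambda^2=O(\ln N)$. For each occupied cell, include the set of its sample indices as a test. Call a cell *light* if it contains between $1$ and $16\lambda^2$ sample points. A *charging* assigns each light cell to a player.

**Lemma 5 (upper bound).** *For any charging and any such family of tests, both chosen from the instances, there is an enhancer with the following property. Suppose that the true labeling $h$ is plausible and is given by player $j$ and $B\in\mathcal B_j$. Then either no error is made, or all of the following hold:*

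- *$n_h(U,b_j)\le4\lambda\sqrt{|U|}$ for every test $U$;*
- *every occupied cell of $B$ is light;*
- *the errors are exactly the sample points in cells of $B$ charged to $j$.*

*Proof.* If there is an $i$ such that every plausible labeling uses $b_i$ on the sample, return $A\cup\{b_i\}$ everywhere. This list has at most $\ell$ labels and makes no error.

Otherwise return $T\setminus\{b_i\}$ in light cells charged to $i$, and $A$ in all other cells. Some plausible labeling avoids $b_j$, so (5) gives the first assertion. An occupied cell of $B$ with $n$ sample points then satisfies $n\le4\lambda\sqrt n$, which gives the second. The third follows from the choice of lists. ∎

### E.2 Hypergraph Classes

Put $r=\ell-s$, $\gamma=2(1-\alpha)\in(0,1-1/r]$ and $\sigma=1/(1-\gamma)\in(1,r]$.

**Construction.** We claim that there is a constant $C$ such that, for every large $v$, some $r$-partite $r$-uniform hypergraph with parts of size $v$ has the following properties. It has at least $v^\sigma/2$ edges, and for every $a\in[v]$, any choice of $a$ vertices from each part spans at most $Ca^\sigma$ edges.

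If $\sigma=r$, take the complete hypergraph. Otherwise include each edge independently with probability $v^{\sigma-r}$. For $C>e$, the probability that the second property fails at a given $a$ is at most
$$\Big(\frac{ev}a\Big)^{ra}\Big(\frac eC\Big(\frac av\Big)^{r-\sigma}\Big)^{Ca^\sigma}\le\Big[e^r\Big(\frac eC\Big)^C\Big(\frac av\Big)^{C(r-\sigma)-r}\Big]^a.$$
This is at most $4^{-a}$ for large $C$, and these bounds sum to at most $1/3$. The first property holds with probability tending to one, which proves the claim.

Repeatedly delete vertices of degree less than $v^{\sigma-1}/(4r)$. This removes at most $v^\sigma/4$ edges. The remaining edge set $\mathcal Z_v$ satisfies $v^\sigma/4\le|\mathcal Z_v|\le Cv^\sigma$, and all its degrees are at least $v^{\sigma-1}/(4r)$. Let $\mathcal Z$ be the disjoint union of these blocks.

**Upper bound.** Consider $n\ge1$ edges in one block, with minimum positive degree $\Delta$. They touch at most $n/\Delta$ vertices in each part, so $n\le C(n/\Delta)^\sigma$. Thus every nonempty set of at most $N$ edges of $\mathcal Z$ has a vertex of positive degree at most $\Delta_N=C^{1/\sigma}N^\gamma$.

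Starting from the light cells, repeatedly choose such a vertex $w$. Assign its remaining edges to $w$, charge them to the part containing $w$, and remove them. Add as a test the set $U_w$ of sample indices in the edges assigned to $w$. Then $u=2N$ suffices, and $|U_w|\le16\lambda^2\Delta_N$.

Suppose the true set $B$ consists of edges through the vertex $w$ of part $j$. An edge of $B$ charged to $j$ must have been assigned to $w$. By Lemma 5, when the truth is plausible, the number of errors is at most
$$4\lambda\sqrt{|U_w|}\le16\lambda^2\sqrt{\Delta_N}.$$
Hence $\epsilon_N^*=O(N^{\gamma/2-1}\ln N)=O(N^{-\alpha}\ln N)$.

**Lower bound.** Fix $\theta>0$ with $\exp(\theta+e^\theta-1)\le1+K^{-2}$. Take the least $v$ with $v^\sigma/4\ge KN/\theta$. Put $V=\mathcal Z_v$ and $\Delta=\lceil v^{\sigma-1}/(4r)\rceil$. Then $|V|=\Theta(N)$ and $\Delta=\Theta(N^\gamma)$.

Player $j$ chooses a vertex $w$ in part $j$ of this block with probability $\deg(w)/|V|$. It then chooses $\Delta$ edges through $w$ uniformly, and keeps each independently with probability $\Delta^{-1/2}$. Every edge is kept with probability $\rho=\sqrt\Delta/|V|$.

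Condition on $z\in B\cap B'$ and on the two chosen $\Delta$-sets. Each other edge common to these sets survives in both independently with probability $1/\Delta$. The expectation in (7) is therefore at most
$$e^\theta\big(1+(e^\theta-1)/\Delta\big)^\Delta\le1+K^{-2}.$$
Lemma 4 gives $\epsilon_N^*=\Omega(N^{\gamma/2-1})$, which proves (a).

### E.3 Tree Classes

**Upper bound.** For each internal node $w$, let $U_w$ be the set of sample indices in light cells below $w$, and put $n_w=|U_w|$. Add the nonempty sets $U_w$ as tests, so that $u=(J+1)N$ suffices.

Give each light cell a weight equal to its number of sample points divided by $16\lambda^2$, and give other cells weight zero. All weights are at most one. Call $B\in\mathcal B_j$ *admissible* if its weight below each internal node $w$ is at most $\sqrt{n_w}$. The *loss* of player $j$ below $w$ is the largest weight of cells below $w$ that are charged to $j$ and belong to one admissible set of $j$.

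By Lemma 5, if the truth is plausible and any error is made, the true set is admissible. The number of errors is then at most $16\lambda^2$ times its player's loss below the root.

*Claim.* Let $w$ have height $i\ge1$, and let $\xi\ge1$. There is a charging below $w$ for which the owner of $w$ has loss at most $\xi$, and the other player has loss at most $n_w\xi^{-i/(i-1)}$. For $i=1$, the latter bound means zero.

For $i=1$, charge everything to the owner, whose set contains at most one leaf below $w$. For $i\ge2$, treat each child $c$ as follows.

- If $n_c\le\xi^2$, charge everything below $c$ to the owner of $w$. Its loss there is at most $\sqrt{n_c}\le\xi$.
- If $n_c>\xi^2$, apply the claim at $c$ with $\xi_c=(n_c/\xi)^{(i-2)/(i-1)}\ge1$. The owner of $c$ loses at most $\xi_c$. The owner of $w$ loses zero if $i=2$, and at most $n_c\xi_c^{-(i-1)/(i-2)}=\xi$ if $i>2$.

A set of the owner of $w$ meets only one child's subtree, so that player's loss is at most $\xi$. The other player's loss is at most
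$$\sum_{c:\,n_c>\xi^2}\xi_c=\sum_{c:\,n_c>\xi^2}n_c\cdot n_c^{-1/(i-1)}\,\xi^{-(i-2)/(i-1)}\le n_w\,\xi^{-i/(i-1)}.$$
This proves the claim.

At the root take $\xi=N^{(J-1)/(2J-1)}$. Both losses are then at most $\xi$, so $\epsilon_N^*=O(N^{-J/(2J-1)}\ln N)$.

**Lower bound.** Take a finite subtree with $t$ children at the root and $t^2$ children at every other internal node. Its leaf set $V$ has size $t^{2J-1}$.

A player independently chooses one uniform child at each node it owns, and takes the leaves consistent with these choices. Player 2 then keeps each of its leaves independently with probability $1/t$. Multiplying along a path shows that $\mathbb P(z\in B)=t^{-J}$ for both players and both parities of $J$.

Fix a player and two independent copies of its choices. For $0\le i<J$, let $I_i$ count the leaves below a node of height $i$ that are selected in both copies by the choices at and below that node. Put $\varphi_i=\mathbb E\,e^{\theta I_i}-1$. Then $\varphi_0=e^\theta-1$ for player 1, and $\varphi_0=(e^\theta-1)/t^2$ for player 2. For $1\le i<J$,
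$$\varphi_i=\begin{cases}\varphi_{i-1}/t^2&\text{if the player owns height }i,\\(1+\varphi_{i-1})^{t^2}-1&\text{otherwise.}\end{cases}$$
Define the increasing sequence $\psi_0=e^\theta-1$, $\psi_i=e^{\psi_{i-1}}-1$. Since ownership alternates, induction gives $\varphi_i\le\psi_i$ if the player owns height $i+1$, and $\varphi_i\le\psi_i/t^2$ otherwise.

Conditioning on $z\in B\cap B'$ fixes only choices on the path to $z$. The intersection then consists of $z$ together with contributions from the ancestors that the player does not own. Such an ancestor of height $i$ contributes at most $t^2$ copies of $I_{i-1}$, and all these copies are independent. Therefore
$$\mathbb E\big[e^{\theta|B\cap B'|}\mid z\in B\cap B'\big]\le\exp(\theta+J\psi_J).$$
The right side does not depend on $t$ and tends to $1$ as $\theta\to0$. Fix $\theta$ so that (7) holds, and take the least $t$ with $t^{2J-1}\ge KN/\theta$. Lemma 4 gives $\epsilon_N^*=\Omega(t^{-J})=\Omega(N^{-J/(2J-1)})$, which proves (b). ∎

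## F Proof of Theorem 5

The class has $d\le2$, so Theorem 2(b) gives the upper bound on $\epsilon_N^*$.

Fix distinct labels $a,b$ and an $s$-set $G_0$ avoiding both. Draw $k$ independent uniform $s$-subsets of $[K]\setminus\{a\}$. Let $\mathcal E_k$ be the event that the frequency of $b$ exceeds that of every other label outside $G_0$ by more than $\sqrt k/2$.

For each $k$ this event has positive probability, since every set may consist of $b$ and $s-1$ labels of $G_0$. Moreover, $1\le s\le K-2$, so the indicator vector of such a set has nondegenerate covariance on the sum-zero subspace of $\mathbb R^{K-1}$. The central limit theorem gives $\liminf_k\mathbb P(\mathcal E_k)>0$. Hence $\beta=\inf_k\mathbb P(\mathcal E_k)>0$.

Label the points of $[M]$ independently, by $b$ with probability $\kappa=\beta/(8\sqrt N)$ and by $a$ otherwise. Let $P$ be uniform on $[M]$. As in Lemma 3, letting $M\to\infty$ allows us to treat the sample labels as i.i.d. and independent of the instances.

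The annotations of the neighbors of $i$ can be obtained from the $k$ sets above by redrawing those of the $X\sim\mathrm{Bin}(k,\kappa)$ neighbors labeled $b$. This changes each frequency gap by at most $2X$. By Markov's inequality,
$$\mathbb P(2X\ge\sqrt k/2)\le4\kappa\sqrt k\le\beta/2.$$
Thus, with probability at least $\beta/2$, the label $b$ is the unique most frequent label outside $G_0$. Independently, $y_i=b$ and $\bar Y_i=G_0$ with probability $\kappa p_0$. When both events occur, the enhancer excludes the true label. Its worst-case error is therefore at least $p_0\beta^2/(16\sqrt N)$. ∎
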